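# On the Number of Deep Local Optimums in K-Means Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

*Zhang, Dai and Tung showed that the $k$-means algorithm cannot leave a region of the solution space whose boundary costs more than the current center set. We ask how many such traps one data set can have. Call a local optimum $\varepsilon$-deep if every path from it to a cheaper center set raises the cost by a factor of at least $1+\varepsilon$ on the way. Let $N(k,\varepsilon)$ be the largest number of separate regions holding such an optimum, up to renumbering the centers, over data sets of any size and dimension. For $k\ge2$ and $0<\varepsilon\le1$ we prove $N(k,\varepsilon)\le k^{O(k/\varepsilon)}$. Our main results are two lower bounds, valid for sufficiently large $k$ and for $\varepsilon$ below an absolute constant. The first is $\min\{k,1/\varepsilon\}^{\Omega(k/\varepsilon)}$, so the upper bound is tight when $\varepsilon\le k^{-\alpha}$ for a fixed $\alpha>0$. The second is $k^{\Omega(k/\log\log k)}$. Thus, even for a fixed small $\varepsilon$, the number of traps can exceed every bound of the form $2^{O(k)}$.*

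## 1 Introduction

The $k$-means algorithm [11] alternates between assigning points to their nearest centers and moving each center to the mean of its points. Its output depends on the initial centers, so it is normally restarted many times.

Zhang, Dai and Tung [18] found a way to abandon a restart early. They proved that the algorithm is confined by any *maximal region*, that is, any closed region around the current center set whose boundary has higher cost. They also noted a limitation of their method: it gives no estimate of how many local optimums there are.

The plain number of local optimums can be exponential in the size of the data. However, an optimum behind a negligible wall is a weak trap, which a small uphill step can escape. We therefore ask a different question. *How many separate maximal regions can a data set have, if each boundary must cost $1+\varepsilon$ times as much as some center set inside?*

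We denote the answer by $N(k,\varepsilon)$ and prove three bounds on it. The first holds for all $k\ge2$ and $0<\varepsilon\le1$. The other two require $k$ above, and $\varepsilon$ below, absolute constants.

- $\log N(k,\varepsilon)=O\big(\frac k\varepsilon\log k\big)$, whatever the size and dimension of the data.
- $\log N(k,\varepsilon)=\Omega\big(\frac k\varepsilon\log\min\{k,1/\varepsilon\}\big)$. This matches the upper bound when $\varepsilon\le k^{-\alpha}$ for a fixed $\alpha>0$.
- $\log N(k,\varepsilon)=\Omega(k\log k/\log\log k)$. For fixed $\varepsilon$, this is within a factor $O(\log\log k)$ of the upper bound.

The upper bound refines known sampling arguments. The lower bounds are the main contribution. Placing many small examples side by side does not prove them, because one example can then be rearranged for a tiny fraction of the total cost. We instead tie all clusters together with an error-correcting code. The constructions are high-dimensional and their constants are very large.

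Section 2 defines the problem and Section 3 proves the upper bound. Section 4 shows how a code creates walls. Sections 5 and 6 give the two constructions. Earlier work is discussed in Section 7, and Section 8 concludes.

## 2 Problem and Intuition

A data set $P$ is a finite multiset in $\mathbb R^d$ with more than $k$ distinct points. A center set $M=(m_1,\dots,m_k)$ is a point of the solution space $\mathbb R^{kd}$. An *assignment* $L=(L_1,\dots,L_k)$ is a partition of $P$ into possibly empty clusters. We write

$$C(M,L)=\sum_i\sum_{p\in L_i}\|p-m_i\|^2,\qquad C(M)=\min_L C(M,L),\qquad F(L)=\min_M C(M,L).$$

Let $c(S)$ denote the mean of $S$. We use the standard identities

$$C(M,L)=F(L)+\sum_i|L_i|\,\|m_i-c(L_i)\|^2,\qquad F(L)=\sum_{p\in P}\|p\|^2-G(L).\tag{1}$$

Here $G(L)=\sum_iG(L_i)$, where $G(S)=\|\sum_{p\in S}p\|^2/|S|$ is the *gain* of $S$. Empty clusters contribute zero.

### 2.1 Deep Local Optimums

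Suppose $P$ consists of orthonormal vectors. Every point is strictly closer to the mean of its own cluster than to any other mean, so every assignment without empty clusters gives a local optimum. A count that does not grow with $|P|$ must therefore take the height of the walls into account.

Let $R_\varepsilon(M)$ be the connected component of $M$ in $\{T: C(T)<(1+\varepsilon)C(M)\}$. We call $M$ *$\varepsilon$-deep* if it minimizes $C$ on $R_\varepsilon(M)$, and we then call $R_\varepsilon(M)$ a *deep region*. If two deep regions meet, one contains the other, so their minimum costs agree and they coincide. We define $N(k,\varepsilon)$ as the supremum, over all $d$ and $P$, of the number of deep regions up to renumbering the centers.

The set $\{C<c\}$ is the union of the finitely many open convex sets $O_L(c)=\{M:C(M,L)<c\}$. Each of its components is a union of some of these sets, so $C$ attains its minimum on each component.

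The closure of a deep region is a maximal region in the sense of [18]. Conversely, suppose a closed region contains $M_0$ and its boundary costs at least $(1+\varepsilon)C(M_0)$. Then it contains $R_\varepsilon(M_0)$, and hence the deep region of a cheapest point of $R_\varepsilon(M_0)$. So $N(k,\varepsilon)$ is the quantity asked about in Section 1.

### 2.2 Paths and Moves

A *move* transfers one point to another cluster. The next lemma lets us study walls through moves alone.

**Lemma 1** *If $O_L(c)$ and $O_{L'}(c)$ meet the same component of $\{C<c\}$, then a sequence of moves leads from $L$ to $L'$ through assignments with $F<c$.*

*Proof:* Suppose first that the two sets share a point $M$. Starting from either assignment, send the points one at a time to their nearest centers in $M$, with a fixed rule for ties. This never increases $C(M,\cdot)$, and both sequences end at the same assignment.

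Now group the assignments into classes joined by such sequences of moves. The unions of the sets $O_L(c)$ over different classes are disjoint and open, so a component meets only one of them. $\square$

## 3 Maximal Regions and Upper Bound

We construct a short list of center sets that meets every deep region. Two classical inequalities are needed.

- *Sudakov's inequality* [17]: if the points of a finite set $X$ are pairwise at least $\sigma$ apart and $g$ is a standard Gaussian vector, then $\sigma\sqrt{\ln|X|}=O(\mathbb E\max_{x\in X}\langle g,x\rangle)$.
- *Hardy's inequality* [7]: $\sum_{n\ge1}\big((a_1+\dots+a_n)/n\big)^2\le4\sum_n a_n^2$ for nonnegative $a_n$.

**Lemma 2** *Let $k\ge2$ and $0<\varepsilon\le1$. Every data set has a list of $k^{O(k/\varepsilon)}$ center sets such that, for every assignment $L$, some $T$ in the list satisfies $C(T,L)<(1+\varepsilon)F(L)$.*

*Proof:* Put $\delta=\sqrt\varepsilon/6$. Fix a global optimum, of cost $C^*$, and write $p=o(p)+e_p$, where $o(p)$ is a nearest optimal center. For an assignment $L$, let $n_i=|L_i|$, let $b_i$ be the mean of $o(p)$ over $L_i$, and let $\xi_i=n_i^{-1/2}\sum_{p\in L_i}e_p$. Empty clusters have $\xi_i=0$ and may receive any center. Then

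$$c(L_i)=b_i+\xi_i/\sqrt{n_i},\qquad\sum_i\|\xi_i\|^2\le C^*\le F(L).$$

We approximate $b_i$, $\xi_i$ and $n_i$ in turn.

First, the triangle inequality gives

$$\sum_i\sum_{p\in L_i}\|o(p)-b_i\|^2\le\sum_i\sum_{p\in L_i}\|o(p)-c(L_i)\|^2\le4F(L).$$

Averaging $J=\lceil\delta^{-2}\rceil$ independent samples divides a variance by $J$. So there are averages $b_i'$ of $J$ optimal centers with $\sum_in_i\|b_i'-b_i\|^2\le4\delta^2F(L)$. There are at most $k^{Jk}$ choices for $(b_1',\dots,b_k')$.

Second, regard $\xi=(\xi_1,\dots,\xi_k)$ as a vector in $\mathbb R^{kd}$. By Cauchy–Schwarz,

$$\langle g,\xi\rangle\le\sqrt k\,\Big(\sum_p\max_i\langle g_i,e_p\rangle^2\Big)^{1/2}.$$

The right side does not depend on $L$. The expected maximum of $k$ squared standard normal variables is $O(\log k)$, so its expectation is $O(\sqrt{kC^*\log k})$. By Sudakov's inequality, a maximal $\delta\sqrt{C^*}$-separated family of the vectors $\xi$ has $k^{O(k/\delta^2)}$ members. One member $\xi'$ satisfies $\|\xi'-\xi\|\le\delta\sqrt{C^*}$.

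Third, let $A_n$ be the sum of the $n$ largest norms $\|e_p\|$, padded with zeros, and put $\tau=\delta^2C^*/k$. Call $n$ *relevant* if $A_n^2/n\ge\tau$. If $n_i$ is not relevant, then $\|\xi_i\|^2<\tau$. Select the smallest relevant $n$, then the smallest relevant integer above $(1+\delta)n$, and so on.

The intervals $[n,(1+\delta)n]$ of the selected values are disjoint. Each contains at least $\delta n$ integers $n'$, and each of these has $(A_{n'}/n')^2\ge\tau/(4n)$. By Hardy's inequality, at most $16k/\delta^3$ values are selected. Every relevant $n_i$ has a selected $n_i'$ with $1\le\sqrt{n_i/n_i'}\le1+\delta/2$.

Set $t_i=b_i'+\xi_i'/\sqrt{n_i'}$ if $n_i$ is relevant, and $t_i=b_i'$ otherwise. Adding the errors from $b'$, $\xi'$, $n'$ and the omitted terms gives

$$\Big(\sum_in_i\|t_i-c(L_i)\|^2\Big)^{1/2}\le\big(2+\tfrac32+\tfrac12+1\big)\delta\sqrt{F(L)}.$$

By (1), $C(T,L)\le(1+25\delta^2)F(L)<(1+\varepsilon)F(L)$. The number of possible $T$ is at most $k^{Jk}\,k^{O(k/\delta^2)}(1+16k/\delta^3)^k=k^{O(k/\varepsilon)}$. $\square$

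**Theorem 1** *For $k\ge2$ and $0<\varepsilon\le1$, we have $N(k,\varepsilon)\le k^{O(k/\varepsilon)}$.*

*Proof:* Let $M$ be $\varepsilon$-deep, let $L$ assign every point to a nearest center of $M$, and take $T$ from Lemma 2. The convex set $O_L((1+\varepsilon)C(M))$ contains both $M$ and $T$, so $T\in R_\varepsilon(M)$. Distinct deep regions are disjoint, so they contain distinct members of the list. $\square$

## 4 Walls from a Code

Both constructions embed the same covering problem, built from a Tanner code [14, 16], into Euclidean space.

### 4.1 Tokens and Blocks

Let $r\ge2^{18}$ and $v\ge2r$ be powers of two, and put $q=2^{3r/4}$. Repeated 2-lifts of $K_{r,r}$ give a simple $r$-regular bipartite graph on $v$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{r-1}$ [12]. By the expander mixing lemma, the number $e(X)$ of edges inside a vertex set $X$ satisfies

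$$2e(X)\le r|X|\Big(\frac{|X|}v+\frac2{\sqrt r}\Big)\le\frac{r|X|}{128}\qquad\text{if }|X|\le\frac v{256}.\tag{2}$$

Fix a binary linear code $\mathcal C$ of length $r$ with $q$ words, all of whose nonzero weights lie between $r/32$ and $31r/32$. It exists because $r/4$ random parity checks leave an expected number of at most $2\cdot2^{0.21r-0.25r}<1$ nonzero words outside this range. At each vertex, identify the $r$ coordinates with the incident edges.

A *token* is a pair $(e,i)$, where $e$ is an edge and $i\in\mathbb F_2$. There are $rv$ tokens. For a vertex $a$ and a word $u\in\mathcal C$, the *block* $B(a,u)$ contains one token for each edge $e$ at $a$. This token is $(e,u_e)$ if $a$ is a left vertex and $(e,1+u_e)$ if $a$ is a right vertex. Each token lies in at most $2q$ blocks, and two blocks at the same vertex share at least $r/32$ tokens.

A *labelling* $w$ gives words of $\mathcal C$ to some of the vertices. An edge is a *conflict* if both ends are labelled and their words disagree on it. The two corresponding blocks then share a token. The *defect* of $w$ is

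$$\operatorname{df}(w)=r\cdot\#\{\text{unlabelled vertices}\}+\#\{\text{conflicts}\}.$$

Let $Z$ be the set of labellings of defect zero. These are the solutions of $rv/4$ homogeneous linear equations in $rv/2$ edge variables, so $|Z|\ge2^{rv/4}$. The $v$ blocks of any $z\in Z$ partition the tokens. We write $\operatorname{dist}(w,z)$ for the number of vertices at which $w$ is undefined or differs from $z$.

**Lemma 3** *If $z\in Z$ and $\operatorname{dist}(w,z)\le v/256$, then $\operatorname{df}(w)\ge r\operatorname{dist}(w,z)/64$.*

*Proof:* Let $X$ be the set of vertices counted by the distance, and let $Y\subseteq X$ consist of its labelled vertices. Each vertex of $Y$ disagrees with $z$ on at least $r/32$ edges. Each such edge that leaves $X$ is a conflict. By (2),

$$\operatorname{df}(w)\ge r|X\setminus Y|+r|Y|/32-r|X|/128\ge r|X|/64.\qquad\square$$

### 4.2 From Labellings to Deep Regions

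**Lemma 4** *Suppose each assignment $L$ of a data set into $k$ clusters is given a labelling $w(L)$. Suppose $Z'\subseteq Z$ and $c>0$ satisfy the following.*

*(a) Renumbering the clusters leaves $w(L)$ unchanged, and a move changes it at no more than $v/512$ vertices.*

*(b) Each $z\in Z'$ has an assignment $L^z$ with $F(L^z)\le c$ and $\operatorname{dist}(w(L^z),z)\le v/1024$.*

*(c) If $\operatorname{df}(w(L))\ge2^{-15}rv$, then $F(L)\ge(1+\varepsilon)c$.*

*Then $N(k',\varepsilon)\ge|Z'|$ for every $k'\ge k$.*

*Proof:* Let $z\ne z'$ belong to $Z'$. Lemma 3 gives $\operatorname{dist}(z',z)>v/256$. Consider a sequence of moves from $L^z$ to any renumbering of $L^{z'}$. The distance of its labelling from $z$ starts below $v/512$ and ends above $v/512$. By (a), it lies in $[v/512,v/256]$ at some step. At that step $F\ge(1+\varepsilon)c$, by Lemma 3 and (c).

By Lemma 1, the sets $O_{L^z}((1+\varepsilon)c)$ lie in different components of $\{C<(1+\varepsilon)c\}$, even after renumbering. A cheapest point $M$ of such a component has $C(M)\le c$. Thus $R_\varepsilon(M)$ lies in that component and is a deep region.

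For $k'>k$, add $k'-k$ points so far from $P$ and from each other that each is alone in every assignment with $F<(1+\varepsilon)c$. Up to renumbering, a move between two such assignments is then either a move in $P$ or no change. The same argument applies. $\square$

## 5 Lower Bound for Low Walls

In the first construction each cluster collects about $1/\varepsilon$ blocks, and each block carries about $\log\min\{k,1/\varepsilon\}$ bits.

### 5.1 The Data Set

Put $\kappa=2^{28}$ and $D=\lfloor1/(\kappa^2\varepsilon)\rfloor$. Let $r$ be the largest power of two for which $q^9\le\min\{k,D\}$, and let $v$ be the power of two in $(kD/2,kD]$. We take $k$ large enough and $\varepsilon$ small enough that $r\ge\kappa(4\kappa+5)$. The integers $1,\dots,k$ are called *colors*.

**Lemma 5** *Each vertex $a$ can be given a set $H(a)$ of $q$ colors so that:*

*(i) each color is used at most $2qD$ times;*

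*(ii) distinct vertices within distance two have disjoint sets;*

*(iii) for colors $g\ne g'$, at most $\lceil D/q^5\rceil$ ordered pairs $(a,b)$ of equal or adjacent vertices have $g\in H(a)$ and $g'\in H(b)$.*

*Proof:* Add colors one at a time. When we add a color at $a$, condition (i) excludes at most $qv/(2qD)\le k/2$ choices. At most $(r^2+1)q$ colors already occur within distance two of $a$.

By (ii), the new color raises each count in (iii) by at most one. It does so only for the at most $(r+1)q$ colors $g'$ present at $a$ or its neighbors. The counts involving a fixed $g'$ sum to at most $2qD(r+1)q$. So (iii) excludes at most $2(r+1)^2q^8$ choices. Since $k\ge q^9$, a choice remains. $\square$

At each vertex $a$, color the $q$ blocks by a bijection with $H(a)$, to be fixed later. Let $A_p$ be the set of colors of the blocks containing the token $p$. Then $|A_p|\le2q$. By (iii), two given colors occur together in $A_p$ for at most $4rD/q^5$ tokens.

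Take orthonormal vectors $\alpha_g$ for the colors and $\beta_a$ for the vertices, and put $W=\kappa rD$. The data set contains $W$ copies of each $\alpha_g$, called *anchors*. For each token $p$ on an edge $ab$, it also contains the point

$$\sum_{g\in A_p}\alpha_g+\sqrt{\frac W{16r}}\,(\beta_a+\beta_b).$$

Its size is $n=kW+rv$.

### 5.2 Bounding the Gain

For a cluster $S$, let $n_g$ count its points with $\alpha_g$-coordinate one. The *color of $S$* is the smallest $g$ maximizing $n_g$. The points counted by this $n_g$ are *legal* and the others are *illegal*. A *piece* is a nonempty intersection of a cluster with a block of the same color. By Lemma 5(ii), the pieces partition the legal tokens.

Call a piece *large* if it has more than $63r/64$ tokens. Two blocks at one vertex contain at most $2r-r/32$ tokens together, so the blocks at a vertex hold at most one large piece. We let $w(L)$ label $a$ with $u$ when $B(a,u)$ holds a large piece.

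**Lemma 6** *Every assignment satisfies $G(L)\le n+rv/16-\operatorname{df}(w(L))/1024+(4\kappa+5)v$.*

*Proof:* Let $S$ be a cluster of size $t>0$. We bound the two groups of coordinates separately.

The color coordinates contribute $\sum_gn_g^2/t$. Since $\sum_gn_g\le2qt$, the colors with $n_g\le t/(qr)$ contribute at most $2t/r$. There are at most $2q^2r$ other colors. By inclusion–exclusion, their counts sum to at most $t+2q^4r^2\cdot4rD/q^5\le t+D$. So they contribute at most $\max_gn_g+D$. Let $I_A$ and $I_T$ be the total numbers of illegal anchors and illegal tokens. Over all clusters, the color coordinates contribute at most

$$n-I_A-I_T+kD+2n/r\le n-I_A-I_T+(4\kappa+4)v.\tag{3}$$

Let $\mu_a\le2r$ count the tokens of $S$ on edges at $a$. Then $\sum_a\mu_a^2\le4rt$, so the vertex coordinates contribute

$$\frac W{16r}\cdot\frac{\sum_a\mu_a^2}t\le\frac{\sum_a\mu_a^2}{16r}+\frac{\max\{W-t,0\}}4.$$

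A cluster has at most $\min\{W,t\}$ legal anchors, so the last terms sum to at most $I_A/4$.

Deleting an illegal token lowers $\sum_a\mu_a^2$ by at most $8r$. Once all illegal tokens are deleted, this sum equals $\sum_Q(|Q|^2+|Q|)$ over the pieces $Q$ of $S$, because their blocks are at vertices pairwise at distance at least three. Over all clusters, the vertex coordinates therefore contribute at most

$$\frac{I_A}4+\frac{I_T}2+\frac1{16r}\Big(\sum_Q|Q|^2+rv\Big).\tag{4}$$

Each conflict puts one token in the blocks of two labelled vertices. So at least $\operatorname{df}(w(L))$ tokens lie outside the large pieces, and $\sum_Q|Q|^2\le r^2v-r\operatorname{df}(w(L))/64$. Adding (3) and (4) completes the proof. $\square$

**Theorem 2** *There are absolute constants $k_0$ and $\varepsilon_0>0$ such that $N(k,\varepsilon)\ge\min\{k,1/\varepsilon\}^{\Omega(k/\varepsilon)}$ for all $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$.*

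*Proof:* We check the conditions of Lemma 4. A move changes two clusters, so it affects pieces of at most four colors. Hence it changes at most $8qD\le v/512$ labels. This gives (a).

For $z\in Z$, let cluster $g$ of $L^z$ consist of the copies of $\alpha_g$ and the blocks of $z$ with color $g$. Let $\ell_g$ be the number of these blocks. Then $w(L^z)=z$ and

$$G(L^z)\ge n+\sum_g\frac{r\ell_g}{16}\cdot\frac W{W+r\ell_g}\ge n+\frac{rv}{16}-\frac r{16\kappa D}\sum_g\ell_g^2.$$

Choose the bijections between blocks and colors independently and uniformly. Each $\ell_g$ is then a sum of independent indicators with mean at most $2D$, and $\sum_g\ell_g=v$. Thus $\mathbb E\sum_g\ell_g^2\le3Dv$. By Markov's inequality and averaging, some choice of bijections has $\sum_g\ell_g^2\le6Dv$ for at least half of the $z\in Z$. Let these form $Z'$.

Put $\theta=rv/\kappa$ and $c=\sum_p\|p\|^2-n-rv/16+\theta$. Then (b) holds by (1). Also $c\le rv(2q+\kappa D/8)\le\kappa^2D\theta$, so $\varepsilon c\le\theta$. If $\operatorname{df}(w(L))\ge2^{-15}rv$, then Lemma 6 gives $G(L)\le n+rv/16-8\theta+\theta$. Hence $F(L)\ge c+6\theta$, which proves (c).

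We obtain $N(k,\varepsilon)\ge2^{rv/4-1}$, where $r=\Omega(\log\min\{k,1/\varepsilon\})$ and $v=\Omega(k/\varepsilon)$. $\square$

## 6 Lower Bound for Walls of Fixed Height

For fixed $\varepsilon$, Theorem 2 stores only a constant number of bits per center. To store more, we place the blocks in a space with lines of $s\approx\log k/\log\log k$ points. Up to a small error, one center can profit from only one line. Yet each point lies on so many lines that $k$ lines can describe $2^{\Omega(ks)}$ members of $Z$.

### 6.1 A Space with Many Short Lines

**Lemma 7** *Let $\Lambda=2^{30}$ and $0<\eta\le1/10$. For all large $h$ there is a binary linear code $\mathcal K$ of length $\Lambda h$ such that:*

*(i) every nonzero word has weight greater than $(1-\eta)h$;*

*(ii) at least $2^{\eta h/3}$ words have weight $h$;*

*(iii) every nonzero word is the sum of at most $2^\Lambda$ ordered pairs of words of weight at most $5h/4$.*

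*Proof:* Use $m=\lfloor\log_2\binom{\Lambda h}h-\eta h/2\rfloor\ge29h$ independent uniform parity checks. Any $t$ linearly independent vectors all pass them with probability $2^{-mt}$.

The binomial coefficients at least double at each step up to weight $h$. So the expected number of words violating (i) is at most $4\cdot2^{-\eta h/2}$. The number of words of weight $h$ is a sum of pairwise independent indicators with mean at least $2^{\eta h/2}$. By the inequalities of Markov and Chebyshev, (i) and (ii) hold with probability $1-o(1)$.

For (iii), it suffices to consider vectors $b_0$ with weight $|b_0|$ between $(1-\eta)h$ and $5h/2$. Call $b$ a *candidate* for $b_0$ if $b$ and $b+b_0$ both have weight at most $5h/4$. A candidate has $(|b|+|b+b_0|-|b_0|)/2\le4h/5$ ones outside the support of $b_0$. So the number of candidates is at most

$$2^{5h/2}(5e\Lambda/4)^{4h/5}\le2^{28h}\le2^{m-h}.$$

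The probability that some $b_0$ has $\Lambda+1$ linearly independent candidates in $\mathcal K$ is at most $2^{\Lambda h}2^{-(\Lambda+1)h}=o(1)$. Outside this event, each $b_0$ has at most $2^\Lambda$ candidates in $\mathcal K$. $\square$

In this section $r=2^{18}$, so $q$ is a constant. Fix constants $\rho\in(0,1)$ and then $\eta\in(0,1/10]$ with

$$4q^2\rho^{1/4}\le2^{-26},\qquad\rho^{-\eta}\le1+2^{-26}.\tag{5}$$

Let $k$ be a large power of two. Let $s=2^j$ be the largest power of two such that $2^{j\Lambda h}\le k$, where $h=\lceil3rs/\eta\rceil$. Then $s=\Theta(\log k/\log\log k)$, and $\mathcal K$ has at least $q^s$ words of weight $h$. Put $v=ks$. Asymptotic notation below refers to $k\to\infty$.

Consider the binary matrices with $j$ columns, each a word of $\mathcal K$. Their number is a power of two not exceeding $k$. Take enough disjoint copies of this set to obtain exactly $qv$ elements, called *sites*. Within a copy, the distance between two sites is the number of rows in which they differ. Sites in different copies are at infinite distance.

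A *line* is a set $\{x+b\sigma^{\mathsf T}:\sigma\in\mathbb F_2^j\}$ within one copy, where $b\in\mathcal K$ is nonzero. It has $s$ sites, pairwise at distance $|b|$. It is *short* if $|b|=h$. Two distinct sites are *near* if their distance is at most $5h/4$. We need three facts.

1. Two distinct sites lie on at most one line, since their difference determines $b$.
2. Near sites lie on a line. Indeed, a difference with two distinct nonzero columns $b,b'$ has at least $(|b|+|b'|+|b+b'|)/2>5h/4$ nonzero rows.
3. Two distinct sites have at most $2^\Lambda$ common near sites, apart from those on a line through both.

For the third fact, a common near site expresses their difference as $b\sigma^{\mathsf T}+b'\sigma'^{\mathsf T}$ with $|b|,|b'|\le5h/4$. If the difference has rank two, then $(b,b')$ is one of the six ordered bases of its column space, and it determines $(\sigma,\sigma')$. If the rank is one, then $b=b'$ or $\sigma=\sigma'$. In the first case the site is on the line through both. The second case is bounded by Lemma 7(iii).

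### 6.2 Placing the Blocks

A *placement* is a bijection between the $qv$ blocks and the sites. It is *scattered* if, for any two lines (possibly equal), at most $8r$ tokens lie in two or more blocks on their union. We call $z\in Z$ *aligned* if some $k$ short lines, with repetition allowed, contain all but at most $2v/q$ of its blocks.

**Lemma 8** *For large $k$, some scattered placement makes at least $2^v$ members of $Z$ aligned.*

*Proof:* Let $\lambda$ be the number of short lines. Each direction $b$ partitions the sites into $qk$ lines, so $\lambda\ge kq^s$. Draw $k$ short lines independently and uniformly, and let $U$ be their union. Each draw contains a given site with probability $1/(qk)$. Hence $|U|\le v$ and $\mathbb E|U|\ge v-v/(2q)$.

A short line inside $U$ either was drawn or has its $s$ sites covered by $s$ different draws. For a given line, this has probability at most $k/\lambda+k^s(qk)^{-s}\le2q^{-s}$. By Markov's inequality, at least half of the $\lambda^k$ sequences give a union that has at least $v-2v/q$ sites and contains at most $8\lambda q^{-s}$ short lines.

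Each such union arises from at most $(8\lambda q^{-s})^k$ sequences. So there are at least $q^v/(2\cdot8^k)$ such unions. Extend each to a set of $v$ sites. A set of $v$ sites has $2^v$ subsets, so we obtain at least $(q/4)^v$ distinct sets, out of $\binom{qv}v\le(eq)^v$. Under a uniform placement, a fixed $z$ is therefore aligned with probability at least $(4e)^{-v}\ge2^{-4v}$.

Now condition on the set of sites occupied by the blocks of $z$. The placement remains uniform within this set and within its complement. A block shares a token with at most $2qr$ others. So five given disjoint pairs of sites all carry intersecting blocks with probability at most $(2qr/(v-10))^5$. There are at most $(qv)^4$ pairs of lines, and at most $(2s)^{10}$ choices of five pairs on their union. With probability $1-O(s^{10}/v)\ge1/2$, no two lines carry five disjoint intersecting pairs.

In that event, a maximal family of disjoint intersecting pairs on two lines uses at most eight blocks. Every token lying in two blocks on these lines belongs to one of the eight, so the placement is scattered.

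Thus each $z$ is aligned in a scattered placement with probability at least $2^{-4v-1}$. The lemma follows by averaging, since $|Z|\,2^{-4v-1}\ge2^v$. $\square$

### 6.3 Bounding the Gain

Fix a placement from Lemma 8 and identify blocks with sites. Choose unit vectors $\phi_x$ with $\langle\phi_x,\phi_{x'}\rangle=\rho^{\Delta/h}$, where $\Delta$ is the distance between $x$ and $x'$. Within a copy, this Gram matrix is a principal submatrix of a tensor product of positive definite matrices, one for each row. So the vectors exist and are linearly independent.

The data set has one point $\sum_{x\ni p}\phi_x$ for each token $p$. Each point has norm at most $2q$. Tokens giving the same point share a block, so there are at least $v>k$ distinct points.

For a set $S$ of tokens, let $\operatorname{cov}(S)$ be the largest number of its tokens covered by the blocks on one line.

**Lemma 9** *Uniformly over all sets $S$ of tokens, $G(S)\le\rho\operatorname{cov}(S)+2^{-25}\rho|S|+o(|S|+s)$.*

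*Proof:* Put $t=|S|$. If $t\le\sqrt s$, then $G(S)\le4q^2t=o(s)$. So assume $t>\sqrt s$. Give each block $x$ the mass $n_x=|S\cap x|\le r$. The total mass is at most $2qt$, and

$$t\,G(S)=\sum_{x,x'}n_xn_{x'}\langle\phi_x,\phi_{x'}\rangle\le2qrt+4q^2\rho^{5/4}t^2+\rho^{1-\eta}E,\tag{6}$$

where $E$ is the sum of $n_xn_{x'}$ over ordered near pairs. Put $\tau=s^{-1/8}$. Call a line *heavy* if its mass exceeds $\tau t$, and *light* otherwise. Split $E=E_{\rm light}+E_{\rm heavy}$ according to the line through each pair.

Let $f(x)$ be the mass of the sites near $x$ that are joined to it by light lines. By the third fact, the sites joined in this way to both of two distinct sites have mass at most $\tau t+2^\Lambda r$. Expanding the square, and treating the diagonal terms separately, gives

$$\sum_xn_xf(x)^2\le(2qt)^2(\tau t+2^\Lambda r+r)=o(t^3).$$

By Cauchy–Schwarz, $E_{\rm light}=\sum_xn_xf(x)=o(t^2)$.

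Let $J=\lceil4q/\tau\rceil$, so that $J^2=o(t)$. Two lines share mass at most $r$. If there were $J$ heavy lines, their union would have mass at least $4qt-rJ^2>2qt$. So there are fewer than $J$.

Since the placement is scattered, at most $8rJ^2$ tokens lie in two or more blocks on heavy lines. The masses of the heavy lines therefore sum to at most $t+16qrJ^2+rJ^2=t+o(t)$. For the same reason, each line has mass at most $\operatorname{cov}(S)+16qr$. Hence

$$E_{\rm heavy}\le(\operatorname{cov}(S)+16qr)(t+o(t))=t\operatorname{cov}(S)+o(t^2).$$

Substituting into (6) and using (5) proves the lemma. $\square$

**Theorem 3** *There are absolute constants $k_1$ and $\varepsilon_1>0$ such that $N(k,\varepsilon)\ge k^{\Omega(k/\log\log k)}$ for all $k\ge k_1$ and $0<\varepsilon\le\varepsilon_1$.*

*Proof:* Take $\varepsilon_1=2^{-26}\rho/q^2$ and $\theta=2^{-24}\rho rv$. Put $c=\sum_p\|p\|^2-\rho rv+\theta$. Then $c\le4q^2rv$, so $\varepsilon c\le\theta$. We check Lemma 4 when $k$ is a large power of two.

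For each set $S$ of tokens, fix a line attaining $\operatorname{cov}(S)$. Given $L$, *select* the blocks on the lines of its $k$ clusters. At most $ks=v$ blocks are selected. Let $w(L)$ label each vertex that has exactly one selected block with the word of that block. A move changes at most $4s\le v/512$ labels, which gives (a).

For (c), suppose $\nu_a$ blocks are selected at the vertex $a$. Let $V_0$ count the vertices with $\nu_a=0$, and let $V_+=\sum_a\max\{\nu_a-1,0\}$. Then $\sum_a\nu_a=v-V_0+V_+\le v$. So $V_+\le V_0$, and at most $2V_0$ vertices are unlabelled.

Every additional block at a vertex repeats at least $r/32$ tokens of the first. Every conflict gives a token covered from both ends of its edge. The number of tokens in no selected block is therefore at least

$$r(V_0-V_+)+\frac{rV_+}{32}+\#\{\text{conflicts}\}\ge\frac{\operatorname{df}(w(L))}{64}.$$

Summing Lemma 9 over the clusters gives $G(L)\le\rho\big(rv-\operatorname{df}(w(L))/64\big)+\theta$ for large $k$. If the defect is at least $2^{-15}rv$, then $G(L)\le\rho rv-7\theta$, and so $F(L)\ge c+6\theta$. This proves (c).

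For (b), let $z$ be aligned by the short lines $\ell_1,\dots,\ell_k$. Put each block of $z$ in the cluster of the first line that contains it, if there is one. Suppose cluster $i$ receives $s_i$ blocks in this way, so that $\sum_i(s-s_i)\le2v/q$. Distribute the remaining blocks of $z$ so that every cluster has $s$ blocks. This defines $L^z$. All inner products are nonnegative, so

$$G(L^z)\ge\sum_i\frac{\rho r^2s_i(s_i-1)}{rs}\ge\rho rv\Big(1-\frac4q-\frac1s\Big)\ge\rho rv-\theta.$$

Thus $F(L^z)\le c$.

Suppose $s_i\ge2s/3$. Since the placement is scattered, a line other than $\ell_i$ covers at most $9r+rs/3$ tokens of cluster $i$. So $\ell_i$ is the line chosen for that cluster. At most $6k/q$ clusters have $s_i<2s/3$. Hence at most $8v/q$ blocks of $z$ are unselected, and at most as many other blocks are selected. This gives $\operatorname{dist}(w(L^z),z)\le16v/q\le v/1024$, which proves (b).

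Lemmas 4 and 8 now give $N(k',\varepsilon)\ge2^{ks}$ for all $k'\ge k$. The theorem follows by rounding the number of centers down to a power of two. $\square$

## 7 Related Work

Maximal regions and their trapping property are due to Zhang, Dai and Tung [18]. Dicks and Wales [4] computed barriers between $k$-means solutions numerically. Qian, Zhang and Chen [13] described the local optimums of well-separated mixtures, and Lederman et al. [10] studied the failure of the algorithm in high dimension. We know of no earlier bound on the number of optimums of a given relative depth.

The closest result to Theorem 1 is by Bhattacharya, Jaiswal and Kumar [2]. Using the sampling lemma of Inaba, Katoh and Imai [8], they produce a random list of $(k/\varepsilon)^{O(k/\varepsilon)}$ center sets that approximates any fixed assignment with probability at least $1/2$. Together with the convexity argument in Theorem 1, this already gives $N(k,\varepsilon)\le(k/\varepsilon)^{O(k/\varepsilon)}$. Lemma 2 uses the same sampling idea in its first step and removes $1/\varepsilon$ from the base. They also prove a lower bound of $2^{\tilde\Omega(k/\sqrt\varepsilon)}$ on the size of such lists. A list lower bound does not by itself give deep regions, since distant solutions may be joined by a cheap path.

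Awasthi et al. [1] proved hardness of $k$-means by representing an edge as the sum of two vertex coordinates. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [3] added color coordinates to group many vertices into one cluster, and obtained conditional running time lower bounds of the form $2^{(k/\varepsilon)^{1-o(1)}}$. Karthik and Minzer [9] continue this line of work. Our token vectors in Section 5 have the same vertex-plus-color form as those of [3].

The code in Section 4 and the expansion argument of Lemma 3 come from Tanner [16] and Sipser and Spielman [14]. The energy landscapes of such codes are studied in physics; see, for example, [15]. Turning consistency constraints into covering constraints is familiar from set cover reductions [5]. The sites in Section 6 form an interleaved code, and the extra weight of differences of rank two is a standard tool in list decoding such codes [6].

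## 8 Conclusion

The number of maximal regions with walls of relative height $\varepsilon$ is bounded in terms of $k$ and $\varepsilon$ alone. For fixed $\alpha>0$, large $k$ and $\varepsilon\le k^{-\alpha}$, its worst-case value is $k^{\Theta(k/\varepsilon)}$. For a fixed, sufficiently small $\varepsilon$ and large $k$, it lies between $k^{\Omega(k/\log\log k)}$ and $k^{O(k)}$. We have not removed the factor $\log\log k$, and the exact order between these two ranges of $\varepsilon$ remains open.
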